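\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand*{\R}{\mathbb R}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cE}{\mathcal E}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\cH}{\mathcal H}
\newcommand*{\cQ}{\mathcal Q}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ol}{\overline}
\newcommand*{\wh}{\widehat}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{discussion}[theo]{Discussion}

\title{Implied resilience and\\ sharp conditions for overshooting\\ in stochastic order books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
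\maketitle

\begin{abstract}
Ackermann, Kruse and Urusov solved the trade execution problem in an order book with stochastic depth and possibly negative resilience, for bounded coefficients that are independent of the Brownian motion driving the depth.
We strengthen their solution theorem to a bijection.
Fix the volatility of the price impact and the process that governs the convexity of the costs, both bounded and the latter bounded below by a positive constant.
Then, without any independence assumption, the resilience processes of BMO type correspond one-to-one to an explicit set of optimal feedbacks, and the inverse map is explicit.
For bounded independent coefficients we deduce that one inequality describes exactly the feedbacks that can occur without negative resilience.
For bounded dependent coefficients we show that their necessary and their sufficient condition for overshooting the target both fail.
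In this case overshooting is forced once the negative resilience near the horizon exceeds a threshold of iterated logarithm type, whose optimal constant we determine.

\smallskip
\emph{Keywords:} optimal trade execution; limit order book; negative resilience; inverse optimal control; quadratic BSDE; law of the iterated logarithm.

\smallskip
\emph{2020 MSC:} Primary: 91G10; 93E20; 60H10. Secondary: 49N45; 60F15.
\end{abstract}

\section*{Introduction}

A trader who must unwind a large position moves the price against herself, and she can lower her costs by spreading the trades over time.
How she should do so depends on the model of price impact.
In models that follow Almgren and Chriss \cite{AC}, the relevant impact of an order disappears at once.
In models that follow Obizhaeva and Wang \cite{OW}, it decays at a finite rate $\rho$, the \emph{resilience}.
This paper concerns the second kind of model, with a price impact coefficient $\gamma$ that satisfies $d\gamma_t=\gamma_t(\mu_tdt+\sigma_tdW_t)$.

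Ackermann, Kruse and Urusov \cite{AKUneg} allow $\rho$ to be negative, so that impact can reinforce itself.
They assume that $\rho,\mu,\sigma$ are bounded and independent of $W$, and that $k=2\rho+\mu-\sigma^2$ is bounded below by a positive constant.
Their Theorems~2.1 and~2.2 solve the characteristic BSDE and, under a semimartingale condition, give the optimal position as $X^*=q\,\xi^*$.
Here $\xi^*$ has constant sign, and the process $q$ (in their notation, $1-\beta$) depends only on the model.
We call $q$ the \emph{feedback}. The trader overshoots her target when $q<0$.
Their Propositions~3.3 and~3.4 show that this requires negative resilience, and that it happens if $\rho$ is negative and bounded away from zero on a set of positive measure in every neighbourhood of the horizon $T$.

These results pass from a model to its strategy.
They do not say which strategies arise, whether the strategy determines the resilience, or what remains true without independence.
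We prove the following.

\begin{itemize}
\item
Fix a bounded $\sigma$ and a bounded $k$ with a positive lower bound, so that $\mu=k+\sigma^2-2\rho$ varies with $\rho$.
In an arbitrary filtration and with arbitrary dependence on $W$, the map $\rho\mapsto q$ is a bijection from a BMO space onto an explicit set, with an explicit inverse (Theorem~\ref{th:main}).
\item
In the setting of \cite{AKUneg}, every bounded process $q$ that is progressively measurable for the filtration of the coefficients is the feedback of some model.
A model with $\rho\ge0$ can be chosen if and only if $q_t\ge c\,E_t[\int_t^Tq_s^2ds]$ for some $c>0$ (Theorem~\ref{th:nonneg}).
\item
For bounded coefficients that depend on $W$, both propositions of \cite{AKUneg} fail.
Suppose that near $T$ we have $|\sigma|\le\ol\sigma$ and that $\rho^2/(2\rho+\mu)$ stays in an interval of length $\ell$.
Then overshooting occurs on almost every path with
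\[
\limsup_{h\downarrow0}\frac1{h^2\log\log(1/h)}\int_{T-h}^T(\rho_t^-)^2\,dt>\frac{2\,\ol\sigma^2\ell^2}{\pi^2},
\]
and the constant cannot be lowered (Theorem~\ref{th:lil}).
\end{itemize}

The starting point is the observation that the characteristic BSDE, which is quadratic when $\rho$ is given, is linear when $q$ is given.

\medskip
We now relate this to earlier work.
The general model, its BSDE and the verification by completing the square are due to \cite{AKUcad}, where the BSDE is solved for bounded coefficients if $\sigma\equiv0$ or if the filtration is continuous.
Progressively measurable strategies were introduced in \cite{AKUlq}, which solves the problem for bounded coefficients in a Brownian filtration by means of Kohlmann and Tang \cite{KT}.
See \cite{AKUmulti} for several assets and Nutz and Vo\ss{} \cite{NV} for explicit solutions with random targets.
We need the direct problem under somewhat different assumptions and therefore solve it below, using the monotone approximation of Kobylanski \cite{Kob}.
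That part follows known methods. Our contribution is the converse and the results on the sign of the position.

The question of which feedbacks are optimal for some problem goes back to Kalman \cite{Kal}.
In trade execution, Cordoni and Lillo \cite{CL} infer deterministic decay kernels from schedules in discrete time.
Fruth et al.\ \cite{FSU} study trading against the direction of the program for deterministic depth and positive resilience.
Horst and Kivman \cite{HK} prove that the position keeps its sign in a related model with constant depth and positive resilience.
In discrete time, \cite[Example~5.6]{AKUdis} shows that random liquidity can make premature closure optimal although impact decays; this is a precursor of Proposition~\ref{pr:pos}.
The constant in Theorem~\ref{th:lil} comes from the eigenvalue that also governs Chung's law of the iterated logarithm \cite{Chung}.

Section~\ref{sec:prob} sets up the problem.
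Section~\ref{sec:sol} solves it and inverts the solution.
Section~\ref{sec:oj} treats the sign of the optimal position.
Section~\ref{sec:cs} constructs models with prescribed behaviour, including the two counterexamples.

\section{Problem formulation}\label{sec:prob}

Let $T>0$, let $(\Omega,\cF_T,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions, and let $W$ be an $(\cF_t)$-Brownian motion.
We write $E_\tau$ for $E[\,\cdot\,|\cF_\tau]$.
The abbreviation ``a.e.'' refers to $dP\times dt$, and coefficients, feedbacks and strategies that agree a.e.\ are identified.
The letter $C$ denotes deterministic constants that may change from line to line.
Let $\cH$ be the space of progressively measurable processes $\phi$ with
\[
\|\phi\|_*^2=\sup_\tau\Big\|E_\tau\int_\tau^T\phi_t^2\,dt\Big\|_{L^\infty}<\infty,
\]
where $\tau$ runs through all $[0,T]$-valued stopping times. This says that $\int\phi\,dW$ is a BMO martingale.

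\begin{defi}
A \emph{model} is a triple $(\rho,\mu,\sigma)$ of progressively measurable processes such that $\rho\in\cH$ and, with $k=2\rho+\mu-\sigma^2$ and some constants $0<\underline c\le\ol c$,
\begin{equation}\label{eq:ass}
\underline c\le k\le\ol c,\qquad|\sigma|\le\ol c.
\end{equation}
The model is \emph{bounded} if $\rho$ is bounded.
The filtration has \emph{product form} if it is the smallest right-continuous filtration containing the filtration of $W$ and a given complete right-continuous filtration $(\cF^\perp_t)$ that is independent of $W$.
In that case a bounded model with $(\cF_t^\perp)$-progressively measurable coefficients is called \emph{independent}.
\end{defi}

The independent models are exactly those of \cite{AKUneg}.
Whenever $(\cF_t^\perp)$ is mentioned, the filtration is assumed to have product form.

The price impact process solves $d\gamma_t=\gamma_t(\mu_tdt+\sigma_tdW_t)$, where $\gamma_0>0$ is $\cF_0$-measurable.
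Fix an initial position $x\in\R$ and an initial deviation $d\in\R$.
For a c\`adl\`ag semimartingale $X$ with $X_{0-}=x$ and $X_T=0$, the deviation and the costs in \cite{AKUcad,AKUneg} are
\begin{gather}
dD_t=-\rho_tD_t\,dt+\gamma_t\,dX_t+d[\gamma,X]_t,\qquad D_{0-}=d,\notag\\
E_0\Big[\int_{[0,T]}D_{t-}\,dX_t+\int_{[0,T]}\frac{\gamma_t}2\,d[X]_t\Big].\label{eq:oldcost}
\end{gather}
By It\^o's formula, $\xi=X-D/\gamma$ is continuous and solves
\begin{equation}\label{eq:state}
d\xi_t=(X_t-\xi_t)\big((k_t-\rho_t)\,dt+\sigma_t\,dW_t\big),\qquad\xi_0=x-d/\gamma_0,
\end{equation}
and we have $2D_-dX+\gamma\,d[X]=d(D^2/\gamma)+(D^2/\gamma)(k\,dt+\sigma\,dW)$.
For bounded $\sigma$, the admissible class $\cA_0(x,d)$ of \cite{AKUneg} is defined by the finiteness of $E_0[\sup_t\gamma_t^2\xi_t^4]$ and $E_0[(\int_0^TD_t^4\gamma_t^{-2}\sigma_t^2dt)^{1/2}]$.
On this class the $dW$-term has conditional mean zero, so \eqref{eq:oldcost} equals
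\begin{equation}\label{eq:cost}
J(X)=\frac12E_0\Big[\gamma_T\xi_T^2+\int_0^Tk_t\gamma_t(X_t-\xi_t)^2\,dt\Big]-\frac{d^2}{2\gamma_0}.
\end{equation}

As in \cite{AKUlq}, we use \eqref{eq:state} and \eqref{eq:cost} as definitions on a larger class.
A \emph{strategy} is a progressively measurable $X$ with $\int_0^TX_t^2dt<\infty$ a.s., $X_{0-}=x$ and $X_T=0$.
Its \emph{state} $\xi$ is the solution of \eqref{eq:state}, and $J(X)\in(-\infty,\infty]$ is given by \eqref{eq:cost}.
A strategy $X^*$ is \emph{optimal} if $J(X^*)\le J(X)$ a.s.\ for every strategy $X$.
An optimal strategy that lies in $\cA_0(x,d)$ is thus optimal in the sense of \cite{AKUneg}.

\section{Solution of the trade execution problem and its converse}\label{sec:sol}

\subsection{Characteristic BSDE}

By the BSDE with driver $F$ we mean the equation
\[
dU_t=-F(t,U_t,Z_t)\,dt+Z_t\,dW_t+dM_t,\qquad U_T=0,
\]
where $U$ is adapted and c\`adl\`ag, $\int_0^TZ_t^2dt<\infty$ a.s., and $M$ is a c\`adl\`ag local martingale with $M_0=0$ and $[M,W]=0$.
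We often omit the argument $t$. Two standard facts are used.

\begin{enumerate}[(F1)]
\item
If $F$ is progressively measurable and uniformly Lipschitz in $(u,z)$, and $F(\cdot,0,0)$ is bounded, then there is a unique solution with $E[\sup_tU_t^2+\int_0^TZ_t^2dt+[M]_T]<\infty$; see \cite[Section~5]{EPQ}.
Such equations obey the comparison principle.
The usual proof by linearization applies, because a change of the drift of $W$ does not affect $M$.
\item
If, in addition, $F$ is $(\cF_t^\perp)$-progressively measurable and does not depend on $z$, then $U$ is $(\cF_t^\perp)$-adapted and $Z=0$.
Indeed, one can solve the equation in $(\cF_t^\perp)$, and square integrable $(\cF^\perp_t)$-martingales are $(\cF_t)$-martingales orthogonal to $W$; see the proof of \cite[Theorem~2.1]{AKUneg}.
\end{enumerate}

The \emph{characteristic BSDE} of a model is the one with driver
\begin{equation}\label{eq:g}
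g(u,z)=\frac{\big(\rho(1-u)+ku+\sigma z\big)^2}{k+\sigma^2(1-u)}-ku-\sigma z .
\end{equation}
Of its solutions we require that $0\le U\le1$ and $E[\int_0^TZ_t^2dt+[M]_T]<\infty$.
This is the BSDE of \cite{AKUcad}, written for $U=1-2Y$. For $Z=0$ it is the BSDE of \cite{AKUneg}.
Given a solution, we put
\begin{equation}\label{eq:q}
V=1-U,\qquad N=k+\sigma^2V,\qquad q=\frac{\rho V+kU+\sigma Z}N,\qquad\beta=1-q .
\end{equation}
Since $\rho+\mu=k+\sigma^2-\rho$, we have
\begin{equation}\label{eq:ident}
\beta N=(\rho+\mu)V-\sigma Z,\qquad g(U,Z)=q^2N-kU-\sigma Z=\beta^2N-\mu V+\sigma Z .
\end{equation}

\begin{propo}\label{pr:ex}
In every model the characteristic BSDE has a solution with $Z\in\cH$ and $U\le1-\eps$ for a constant $\eps>0$.
If the model is bounded, this solution satisfies $U_t\le C(T-t)$.
\end{propo}

\begin{proof}
\textbf{1.}
For $r\in\R$ let
\[
g^r(u,z)=2r\big(\rho(1-u)+ku+\sigma z\big)-r^2\big(k+\sigma^2(1-u)\big)-ku-\sigma z,
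\]
so that $g=\max_rg^r$ for $u\in[0,1]$.
For $n\ge0$ the driver $g_n=\max\{g^r:|r|\le n/(1+|\rho|)\}$ satisfies (F1).
Denote the solution by $(U^n,Z^n,M^n)$ and put $G^n=g_n(U^n,Z^n)$.
We have $U^0=Z^0=0$, $g_n\le g_{n+1}$ and $g^r(1,0)=-k(1-r)^2\le0$.
By comparison, $0\le U^n\le U^{n+1}\le1$. Let $U=\lim_nU^n$.
As $g^0\le g_n\le g$ for $u\in[0,1]$, there is a constant $K>0$ with
\[
|G^n|\le K\big(1+\rho^2+(Z^n)^2\big)\quad\text{for all }n.
\]
In a bounded model, $g(u,0)\le C$ on $[0,1]$.
Comparison with $C(T-t)$ on the time interval where this function is at most $1$ then gives $U_t\le C(T-t)$.

\smallskip
\textbf{2.}
Let $\lambda=20K$ and $\psi(y)=(e^{\lambda y}-1-\lambda y)/\lambda^2$. On $[0,1]$ we have $\psi,\psi'\ge0$ and $\psi''=1+\lambda\psi'$.
For $m\ge n$ apply It\^o's formula to $\psi(\delta)$, where $\delta=U^m-U^n$.
The second order terms due to $M^m-M^n$, including the jumps, are nonnegative by convexity. Hence
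\begin{equation}\label{eq:kob}
\frac12E_\tau\int_\tau^T\psi''(\delta)(Z^m-Z^n)^2dt\le E_\tau\int_\tau^T\psi'(\delta)\,|G^m-G^n|\,dt .
\end{equation}
Taking $n=0$ shows that $\sup_m\|Z^m\|_*<\infty$.
Along a subsequence, $Z^m$ therefore converges weakly in $L^2(dP\times dt)$ to a progressively measurable $Z$.
With $\Theta=5K(1+\rho^2+Z^2)$ we have
\[
|G^m-G^n|\le\Theta+5K(Z^m-Z^n)^2+5K(Z^n-Z)^2,
\]
so \eqref{eq:kob} yields
\[
E\int_0^T\Big(\frac12+5K\psi'(\delta)\Big)(Z^m-Z^n)^2dt\le E\int_0^T\psi'(\delta)\big(\Theta+5K(Z^n-Z)^2\big)dt .
\]
Let $m\to\infty$ along the subsequence. The weights converge boundedly, and weak lower semicontinuity of the norm gives
\[
\frac12E\int_0^T(Z-Z^n)^2dt\le E\int_0^T\psi'(U-U^n)\,\Theta\,dt\longrightarrow0\qquad(n\to\infty).
\]
In particular, $Z\in\cH$.
For fixed $(\omega,t)$ and large $n$, $g_n$ coincides with $g$ on any given compact subset of $[0,1]\times\R$.
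By Vitali's theorem, $G^n\to g(U,Z)$ in $L^1(dP\times dt)$.
It\^o's formula for $\delta^2$ gives $E[M^m-M^n]_T\le2E\int_0^T|G^m-G^n|dt$, so $M^n$ converges to a square integrable martingale $M$ with $[M,W]=0$.
All terms of the $n$th equation now converge uniformly in probability, and $(U,Z,M)$ is a solution.

\smallskip
\textbf{3.}
By \eqref{eq:ident}, $g(U,Z)\le C(1+\rho^2)V+C|Z|(1+|Z|)$.
For $\eta>0$, It\^o's formula, the concavity of the logarithm and Young's inequality give
\[
-\log(V_t+\eta)\le E_t\int_t^T\Big(\frac{g(U,Z)}{V+\eta}-\frac{Z^2}{2(V+\eta)^2}\Big)ds\le C\,E_t\int_t^T(1+\rho^2+Z^2)\,ds .
\]
The right-hand side is bounded by a constant that does not depend on $\eta$. Let $\eta\downarrow0$.
\end{proof}

For independent models we also use the following lemma.

\begin{lemma}\label{lem:scalar}
Let $\phi(t,u)$, $u\in[0,1]$, be bounded, $(\cF_t^\perp)$-progressively measurable and Lipschitz in $u$ with constant $L$.
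Suppose that $\phi(t,0)\ge0$ and $\phi(t,1)=0$.
Then the BSDE with driver $\phi$ has exactly one solution with $0\le U\le1$.
It is $(\cF_t^\perp)$-adapted, it has $Z=0$, and, with $I_t=E_t\int_t^T\phi(s,0)\,ds$,
\[
e^{-L(T-t)}I_t\le U_t\le e^{L(T-t)}I_t,\qquad1-U_t\ge e^{-L(T-t)} .
\]
\end{lemma}

\begin{proof}
Apply (F1) and (F2) to the driver $\phi(t,0\vee u\wedge1)$.
Along the solution this driver equals both $\phi(t,0)+b_tU_t$ and $b_t'(1-U_t)$ for some processes with $|b|,|b'|\le L$. Thus
\[
U_t=E_t\int_t^Te^{\int_t^sb_rdr}\phi(s,0)\,ds,\qquad1-U_t=E_t\,e^{-\int_t^Tb_r'dr},
\]
which gives the bounds. Every $[0,1]$-valued solution is square integrable and solves the truncated equation, so it is unique.
\end{proof}

\subsection{Representation of the optimal strategy}

\begin{propo}\label{pr:opt}
In every model the solution of the characteristic BSDE is unique.
For all $x,d\in\R$ there is a unique optimal strategy. On $[0,T)$ it is given by
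\begin{equation}\label{eq:opt}
X^*=q\,\xi^*,\qquad\xi^*=\Big(x-\frac d{\gamma_0}\Big)\,\cE\Big(-\int_0^\cdot\beta_t\big((k_t-\rho_t)\,dt+\sigma_t\,dW_t\big)\Big),
\end{equation}
where $\cE$ denotes the stochastic exponential. Moreover, $E_0[\sup_t\gamma_t(\xi_t^*)^2]<\infty$ a.s.
\end{propo}

We call $q$ from \eqref{eq:q} the \emph{feedback} of the model.

\begin{proof}
\textbf{1.}
We first recall a known BMO inequality (cf.\ \cite{DT}): for $\phi\in\cH$ and progressively measurable $y$,
\begin{equation}\label{eq:bmo}
E\Big[\Big(\int_0^T|\phi y|\,dt\Big)^2\Big]\le4\|\phi\|_*^2\,E\int_0^Ty^2dt .
\end{equation}
To prove it, we may assume by stopping that $B=\int_0^\cdot|\phi y|dt$ is bounded. Then
\[
E\int_0^TB_t^2\phi_t^2dt=E\int_0^TE_s\Big[\int_s^T\phi_t^2dt\Big]d(B_s^2)\le\|\phi\|_*^2\,E[B_T^2],
\]
and it remains to apply the Cauchy--Schwarz inequality to $E[B_T^2]=2E\int_0^TB|\phi y|dt$.

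\smallskip
\textbf{2.}
Let $X$ be a strategy with state $\xi$, and put $w=X-\xi$ and $\Gamma=\gamma\xi^2$.
We claim that $E_0[\sup_t\Gamma_t]<\infty$ on $\{J(X)<\infty\}$.
After restriction to sets in $\cF_0$, we may assume that $\gamma_0$, $1/\gamma_0$ and $J(X)$ are bounded.
Then $y=\sqrt\gamma\,w$ lies in $L^2(dP\times dt)$, and $H=\sqrt\gamma\,\xi$ satisfies
\[
dH=\Big(\Big(\frac\mu2-\frac{\sigma^2}8\Big)H+\Big(k-\rho+\frac{\sigma^2}2\Big)y\Big)dt+\sigma\Big(\frac H2+y\Big)dW .
\]
The drift is bounded by $C(1+|\rho|)(|H|+|y|)$.
Let $\tau_n$ be the first time at which $|H|\ge n$.
By \eqref{eq:bmo} and Doob's inequality, $m_n(t)=E\sup_{s\le t\wedge\tau_n}H_s^2$ satisfies $m_n(t)\le C+C\int_0^tm_n(s)ds$, with $C$ independent of $n$.
Gronwall's lemma proves the claim.

\smallskip
\textbf{3.}
Take any solution of the characteristic BSDE. We have
\[
d\Gamma=\gamma\big(\mu\xi^2+2(\rho+\mu)\xi w+\sigma^2w^2\big)dt+\gamma\sigma(\xi^2+2\xi w)\,dW .
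\]
By \eqref{eq:ident}, the drift of $V\Gamma+\int_0^\cdot k\gamma w^2dt$ equals $\gamma N(w+\beta\xi)^2=\gamma N(X-q\xi)^2$. Hence
\begin{equation}\label{eq:square}
V\Gamma+\int_0^\cdot k\gamma w^2dt-\int_0^\cdot\gamma N(X-q\xi)^2dt\quad\text{is a local martingale.}
\end{equation}
Localization and Step~2 show that, on $\{J(X)<\infty\}$,
\[
J(X)=\frac12\gamma_0V_0\xi_0^2-\frac{d^2}{2\gamma_0}+\frac12E_0\int_0^T\gamma N(X-q\xi)^2dt .
\]
By \eqref{eq:state}, $X=q\xi$ holds a.e.\ if and only if $X=X^*$.
For $X^*$ the process in \eqref{eq:square} is nonnegative, so $J(X^*)<\infty$ by Fatou's lemma.
Thus $X^*$ is the unique optimal strategy.

\smallskip
\textbf{4.}
The BSDE does not involve $\gamma_0,x,d$, so take $\gamma_0=x=1$, $d=0$ and $X=X^*$. Then $\Gamma>0$.
Let $U'$ belong to a second solution.
Applying \eqref{eq:square} to both solutions shows that $(U-U')\Gamma$ is a local submartingale.
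It has an integrable bound by Step~2 and vanishes at $T$, so $U\le U'$.
By symmetry $U=U'$, and $U$ determines $Z$ and $M$.
\end{proof}

\begin{remark}\label{rem:old}
If the model is bounded and $q$ has a version that is a bounded c\`adl\`ag semimartingale, then $X^*\in\cA_0(x,d)$.
Indeed, the suprema of $\gamma/\gamma_0$ and of the exponential in \eqref{eq:opt} then have moments of all orders.
In an independent model, Lemma~\ref{lem:scalar} applies to $\phi(t,u)=g(t,u,0)$.
Hence $Z=0$, and $q$ is bounded and $(\cF_t^\perp)$-progressively measurable.
This recovers Theorems~2.1 and~2.2 of \cite{AKUneg}.
\end{remark}

\subsection{Implied resilience}

Fix progressively measurable $k$ and $\sigma$ that satisfy \eqref{eq:ass}.
Let $\wh P$ be the probability measure with density $\cE(-\int_0^\cdot\sigma\,dW)_T$.
For a progressively measurable $q$ with $\int_0^Tq_t^2dt<\infty$ a.s., define
\begin{equation}\label{eq:Uq}
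U_t^q=\wh E_t\int_t^T\exp\Big(-\int_t^s(k_r+\sigma_r^2q_r^2)\,dr\Big)(k_s+\sigma_s^2)\,q_s^2\,ds\in[0,\infty].
\end{equation}
Let $\cQ$ be the set of all such $q$ with $\sup_t\|U_t^q\|_{L^\infty}<1$. Our main result is the following.

\begin{theo}\label{th:main}
Assume \eqref{eq:ass}. For $\rho\in\cH$ let $\Phi(\rho)$ be the feedback of the model $(\rho,\,k+\sigma^2-2\rho,\,\sigma)$, whose unique optimal strategy is \eqref{eq:opt}.

\smallskip
(i) $\Phi$ is a bijection from $\cH$ onto $\cQ$.

\smallskip
(ii) For $q\in\cQ$ the process $U^q$ has a c\`adl\`ag semimartingale version with $d[U^q,W]=Z^q\,dt$ for some $Z^q\in\cH$, and
\begin{equation}\label{eq:inv}
\Phi^{-1}(q)=\sigma^2q+\frac{k\,(q-U^q)-\sigma Z^q}{1-U^q}.
\end{equation}
The solution of the characteristic BSDE of this model has $U=U^q$ and $Z=Z^q$.

\smallskip
(iii) Let $k$ and $\sigma$ be $(\cF_t^\perp)$-progressively measurable.
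Then $\rho\in\cH$ is bounded and $(\cF_t^\perp)$-progressively measurable if and only if $q=\Phi(\rho)$ is.
In this case $Z^q=0$, and $\wh E_t$ may be replaced by $E_t$ in \eqref{eq:Uq}.
\end{theo}

Two comments describe the size of $\cQ$.
\begin{enumerate}[(a)]
\item
For $\sigma\equiv0$, the map $q\mapsto\sup_t\|U_t^q\|_{L^\infty}^{1/2}$ is an equivalent norm on $\cH$. Thus $\Phi$ maps the whole space onto an open unit ball.
\item
For any $k$ and $\sigma$, the set $\cQ$ contains every $q$ with $|q|\le1$.
Indeed, then $(k+\sigma^2)q^2\le k+\sigma^2q^2$, and so $U^q\le1-e^{-(\ol c+\ol c^2)T}$.
\end{enumerate}

The proof rests on the BSDE
\begin{equation}\label{eq:lin}
dU=-\big(q^2(k+\sigma^2(1-U))-kU-\sigma Z\big)dt+Z\,dW+dM,\qquad U_T=0 .
\end{equation}
For given $q$ it is linear and does not involve $\rho$.

\begin{lemma}\label{lem:lin}
Let $q$ be progressively measurable with $\int_0^Tq_t^2dt<\infty$ a.s.

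(i) If $(U,Z,M)$ solves \eqref{eq:lin} and $U$ is bounded, then $U=U^q$.

(ii) If $q\in\cQ$, then $q\in\cH$, and \eqref{eq:lin} has a solution $(U^q,Z^q,M)$ with $Z^q\in\cH$ and $E[M]_T<\infty$.
\end{lemma}

\begin{proof}
Put $\Lambda=\exp(-\int_0^\cdot(k+\sigma^2q^2)dt)\in(0,1]$ and $B=\int_0^\cdot\Lambda(k+\sigma^2)q^2dt$.
The process $\wh W=W+\int_0^\cdot\sigma\,dt$ is a $\wh P$-Brownian motion.
By Girsanov's theorem, $P$ and $\wh P$ have the same local martingales $M$ with $[M,W]=0$.
The dynamics in \eqref{eq:lin} are equivalent to
\begin{equation}\label{eq:lin2}
d(\Lambda U+B)=\Lambda\,(Z\,d\wh W+dM).
\end{equation}

(i) Localize \eqref{eq:lin2}, and use bounded convergence for $\Lambda U$ and monotone convergence for $B$.
This gives $\Lambda_tU_t=\wh E_t[B_T-B_t]$, as claimed.

(ii) We have $\wh E[B_T]=\wh E[U_0^q]\le1$.
So $\Lambda U^q+B=\wh E_\cdot[B_T]$ is a $\wh P$-martingale, and its c\`adl\`ag version is locally bounded.
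Its Kunita--Watanabe decomposition with respect to $\wh W$ yields \eqref{eq:lin2} with $U=U^q$ and some $Z$ and $M$.
The process $V=1-U^q$ takes values in $[\eps,1]$ for some $\eps>0$.
Apply It\^o's formula to $V^2$ and use $2V\sigma Z\le Z^2/2+2\ol c^2$. After localization we obtain, for every stopping time $\tau$,
\[
E_\tau\Big[\int_\tau^T\Big(2\eps\underline c\,q^2+\frac12Z^2\Big)dt+[M]_T-[M]_\tau\Big]\le1+2(\ol c+\ol c^2)T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\rho\in\cH$ and $q=\Phi(\rho)$.
By \eqref{eq:ident}, the solution of the characteristic BSDE solves \eqref{eq:lin}.
Lemma~\ref{lem:lin}(i) gives $U=U^q$, and Proposition~\ref{pr:ex} gives $q\in\cQ$.
Since $d[U,W]=Z\,dt$, we have $Z=Z^q$.
Solving \eqref{eq:q} for $\rho$ shows that $\rho$ equals the right-hand side of \eqref{eq:inv}. Hence $\Phi$ is injective.

Conversely, let $q\in\cQ$ and define $\rho$ by the right-hand side of \eqref{eq:inv}.
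Lemma~\ref{lem:lin}(ii) shows that $\rho\in\cH$.
By construction, \eqref{eq:q} holds for $(U^q,Z^q)$, so the driver in \eqref{eq:lin} equals $g(U^q,Z^q)$.
Thus $(U^q,Z^q,M)$ is the unique solution of the characteristic BSDE, and $\Phi(\rho)=q$. This proves (i) and (ii).

One implication in (iii) is in Remark~\ref{rem:old}.
For the other, let $q$ be bounded and $(\cF_t^\perp)$-progressively measurable.
Apply (F2) to \eqref{eq:lin} without the term $\sigma Z$.
The solution is given by \eqref{eq:Uq} with $E_t$ in place of $\wh E_t$. It is bounded and $(\cF_t^\perp)$-adapted, and it has $Z=0$.
It therefore solves \eqref{eq:lin} and equals $U^q$. The claim now follows from \eqref{eq:inv}.
\end{proof}

\section{Overjumping zero and premature closure}\label{sec:oj}

By \eqref{eq:opt}, the optimal position has the sign of $(x-d/\gamma_0)\,q$.
The last two notions in the following definition are those of \cite[Definition~3.1]{AKUneg}.

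\begin{defi}
\emph{Overshooting} is optimal if $\{q<0\}$ has positive $dP\times dt$-measure.
Suppose that $q$ is c\`adl\`ag, and put $q_{0-}=1$.
Then \emph{overjumping zero} (resp., \emph{premature closure}) is optimal if, with positive probability, $q_{t-}q_t<0$ (resp., $q_{t-}q_t=0$) for some $t\in[0,T)$.
\end{defi}

For c\`adl\`ag $q$, overshooting implies one of the other two effects, as one sees at the time $\inf\{t:q_t<0\}$.
Throughout this section we write
\[
a_t=g(t,0,0)=\frac{\rho_t^2}{2\rho_t+\mu_t},\qquad I_t=E_t\int_t^Ta_s\,ds .
\]

\subsection{Independent models}

We first determine which feedbacks require negative resilience.

\begin{theo}\label{th:nonneg}
Let $q$ be bounded and $(\cF_t^\perp)$-progressively measurable.

\smallskip
(i) $q$ is the feedback of some independent model.

\smallskip
(ii) $q$ is the feedback of an independent model with $\rho\ge0$ if and only if, for some constant $c>0$,
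\begin{equation}\label{eq:crit}
q_t\ge c\,E_t\int_t^Tq_s^2\,ds\quad\text{a.e.}
\end{equation}

(iii) $q$ is the feedback of an independent model in which $\rho$ has a positive constant lower bound if and only if $q$ has such a bound.
\end{theo}

Condition \eqref{eq:crit} is strictly stronger than the necessary condition $q\ge0$ from \cite[Proposition~3.3]{AKUneg}.
For example, $q_t=|t-T/2|$ is nonnegative, but every independent model with this feedback has negative resilience on a set of positive measure.

\begin{proof}
Take $\sigma\equiv0$ and a constant $k>0$. Then $U_t^q\le k\,E_t\int_t^Tq_s^2ds$, so $q\in\cQ$ for small $k$.
By Theorem~\ref{th:main}, $q$ is the feedback of the independent model with $\rho=k(q-U^q)/(1-U^q)$. This proves (i).
If \eqref{eq:crit} holds and $k\le c$, then $\rho\ge0$.
If $q\ge\delta>0$ and $k$ is so small that $U^q\le\delta/2$, then $\rho\ge k\delta/2$.

Conversely, every independent model satisfies $qN=\rho(1-U)+kU$, and $N$ is bounded.
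If $\rho\ge0$, then $qN\ge\underline c\,U^q$.
By \eqref{eq:Uq} and Theorem~\ref{th:main}(iii), $U^q_t$ dominates a positive multiple of $E_t\int_t^Tq_s^2ds$, which gives \eqref{eq:crit}.
If $\rho\ge\delta>0$, then $qN\ge\min\{\delta,\underline c\}$.
\end{proof}

The next statement locates the times of overshooting in terms of the coefficients.

\begin{propo}\label{pr:thr}
Consider an independent model, and let $L$ be a Lipschitz constant of $u\mapsto g(t,u,0)$ on $[0,1]$, uniform in $(\omega,t)$.
Then $q$ has the same sign as $\rho+kS$, where $S=U/(1-U)$ satisfies
\[
e^{-L(T-t)}I_t\le S_t\le e^{2L(T-t)}I_t .
\]
\end{propo}

\begin{proof}
We have $qN=V(\rho+kS)$ with $V>0$. The bounds follow from Lemma~\ref{lem:scalar}.
\end{proof}

Up to factors that tend to $1$ as $t\uparrow T$, the critical level of resilience is therefore $-k_tI_t$.
In particular, $q_t<0$ whenever $\rho_t<-C(T-t)$ for a suitable $C$.
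This contains \cite[Proposition~3.4]{AKUneg}, where $\rho_t\le-\delta(\omega)<0$ is required.

\begin{coro}\label{co:pc}
Consider an independent model with $\rho\ge0$ and c\`adl\`ag feedback.
Premature closure is optimal if and only if there is a stopping time $\tau$ with $P(\tau<T)>0$ and $\rho=0$ a.e.\ on $[\tau,T]$.
Moreover, almost surely, $q_{t-}q_t=0$ implies that $q=0$ on $[t,T)$.
\end{coro}

Thus closing and later reopening the position, as in \cite[Section~4.3]{AKUneg}, cannot occur in an independent model without negative resilience.

\begin{proof}
Let $R$ be the c\`adl\`ag version of the nonnegative supermartingale $E_t\int_t^Tq_s^2ds$, and let $\tau\le T$ be the first time at which $R$ or $R_-$ vanishes (with $R_{0-}=R_0$).
Then $R=0$ on $[\tau,T]$, so $q=0$ on $[\tau,T)$.
As $qN=\rho V+kU$ and $V>0$, also $\rho=0$ a.e.\ on $[\tau,T]$.
By \eqref{eq:crit} and right-continuity, $q\ge cR$ on $[0,T)$ a.s.
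Hence $q_{t-}q_t=0$ with $t<T$ implies $\tau\le t$.
Conversely, if $\rho=0$ a.e.\ after a stopping time, then $I$ vanishes after it, and so does $q$ by Proposition~\ref{pr:thr}.
\end{proof}

\subsection{Models with arbitrary dependence}

Without independence the term $\sigma Z$ in \eqref{eq:q} can outweigh the resilience, in either direction (see Sections~\ref{sec:pos} and~\ref{sec:sharp}).
It cannot do so all the time.

\begin{propo}\label{pr:glob}
Consider any model and any stopping time $\tau\le T$. If $\rho q\le0$ a.e.\ on $[\tau,T]$, then $\rho=q=0$ a.e.\ on $[\tau,T]$.
In particular, overshooting is optimal if $\rho\le0$ on $[\tau,T]$ and $\rho$ does not vanish a.e.\ there.
\end{propo}

\begin{proof}
Take $\gamma_0=x=1$ and $d=0$, and put $\Pi=e^{-\int_0^\cdot\rho\,dt}\xi^*>0$.
By \eqref{eq:q} and \eqref{eq:ident}, $g(U,Z)=q\rho V-\beta(kU+\sigma Z)$.
The product rule then shows that $U\Pi$ has drift $-\rho q\,\Pi$.
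We have $\Pi^2=\gamma(\xi^*)^2\,e^{-\int_0^\cdot k\,dt}\,\cE(-\int_0^\cdot\sigma\,dW)$, so $\sup_t\Pi_t$ is integrable by Proposition~\ref{pr:opt} and the Cauchy--Schwarz inequality.
After $\tau$, the process $U\Pi$ is thus a nonnegative submartingale with terminal value $0$.
Hence $U=0$ on $[\tau,T]$. There we get $Z=0$ and $g(0,0)=0$ a.e., so $\rho=0$ and $q=0$.
\end{proof}

We now determine how much negative resilience near $T$ forces overshooting.
Let $\varphi(h)=h^2\log\log(1/h)$. Every bounded model satisfies
\begin{equation}\label{eq:near}
|\sigma|\le\ol\sigma\quad\text{and}\quad a_0\le a\le a_0+\ell\qquad\text{on }\Omega\times[t_0,T]\text{ for some }t_0<T
\end{equation}
with suitable constants $\ol\sigma,a_0,\ell\ge0$. Put $c_*=2\,\ol\sigma^2\ell^2/\pi^2$.

\begin{theo}\label{th:lil}
(i) In every bounded model that satisfies \eqref{eq:near},
\begin{equation}\label{eq:lil}
\limsup_{h\downarrow0}\frac1{\varphi(h)}\int_{T-h}^T\rho_t^2\,\mathbf 1_{\{\rho_tq_t\le0\}}\,dt\le c_*\quad\text{a.s.}
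\end{equation}
Consequently, on almost every path with $\limsup_{h\downarrow0}\varphi(h)^{-1}\int_{T-h}^T(\rho_t^-)^2dt>c_*$, the set $\{t:q_t<0\}$ has positive measure in every neighbourhood of $T$.

\smallskip
(ii) Let $\ol\sigma,\ell>0$, $a_0\ge0$ and $c<c_*$.
There is a bounded model that satisfies \eqref{eq:near}, whose feedback is a constant in $(0,1)$, and in which
$\limsup_{h\downarrow0}\varphi(h)^{-1}\int_{T-h}^T(\rho_t^-)^2dt\ge c$ a.s.
\end{theo}

\begin{discussion}
(a) Suppose that $\rho\le-\delta<0$ on a subset of $[T-h,T]$ of measure $m(h)$.
In an independent model, $m(h)>0$ for all $h$ forces overshooting.
In a general bounded model, $\limsup_{h\downarrow0}m(h)/\varphi(h)>c_*/\delta^2$ does so, and the example for (ii) shows that the order $\varphi(h)$ cannot be reduced.

\smallskip
(b) Part (ii) says that the condition in (i) is the best one of its form. It is not a necessary condition for overshooting in a given model.
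\end{discussion}

Part (ii) is proved in Section~\ref{sec:sharp}.

\begin{proof}[Proof of Theorem~\ref{th:lil}(i)]
Let $\zeta$ be the integrand with respect to $W$ in the Kunita--Watanabe decomposition of the bounded martingale $E_t\int_0^Ta_sds$.

\smallskip
\textbf{1.}
We show that $Z$ is close to $\zeta$ near $T$. Write $h=T-t$.
We have $U_t\le Ch$ by Proposition~\ref{pr:ex}, and $|g(U,Z)|\le C(1+Z^2)$. It\^o's formula for $U^2$ gives
\[
E_t\int_t^TZ^2ds\le Ch\Big(h+E_t\int_t^TZ^2ds\Big).
\]
Hence $E_t\int_t^TZ^2ds\le Ch^2$ for small $h$.
By \eqref{eq:g}, $|g(U,Z)-a|\le C(U+|Z|+Z^2)$, and therefore
\[
|U_t-I_t|\le E_t\int_t^T|g(U,Z)-a|\,ds\le Ch^{3/2}.
\]
It\^o's formula for $(U-I)^2$ now yields
\[
E\int_{T-h}^T(Z-\zeta)^2ds\le2E\int_{T-h}^T|U-I|\,|g(U,Z)-a|\,ds\le Ch^3 .
\]
So the series with terms $4^n\int_{T-2^{-n}}^T(Z-\zeta)^2ds$ has finite mean, and
\begin{equation}\label{eq:rem}
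\int_{T-h}^T(Z-\zeta)^2ds=o(h^2)\quad\text{a.s.}
\end{equation}

\textbf{2.}
Fix $\ell'>\ell$ and $0<h\le T-t_0$, and put $\lambda=\pi/(\ell'h)$. The martingale
\[
m_s=E_s\int_{T-h}^T\Big(a_r-a_0-\frac\ell2\Big)dr,\qquad s\in[T-h,T],
\]
has integrand $\zeta$ with respect to $W$, so $d\langle m^c\rangle\ge\zeta^2ds$.
By \eqref{eq:near}, $|\lambda m|\le\pi\ell/(2\ell')<\pi/2$, and the cosine is positive and concave on this range.
It\^o's formula therefore shows that $\cos(\lambda m_s)\exp(\frac{\lambda^2}2\int_{T-h}^s\zeta^2dr)$ is a positive local supermartingale. Hence
\begin{equation}\label{eq:exp}
E\exp\Big(\frac{\pi^2}{2\ell'^2h^2}\int_{T-h}^T\zeta^2ds\Big)\le\frac1{\cos(\pi\ell/(2\ell'))}.
\end{equation}

\textbf{3.}
Fix $\theta\in(0,1)$ and put $h_n=\theta^n$. By \eqref{eq:exp} and Markov's inequality, for large $n$,
\[
P\Big(\int_{T-h_n}^T\zeta^2ds>\frac{2\ell'^2}{\pi^2\theta}\,h_n^2\log n\Big)\le Cn^{-1/\theta}.
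\]
Apply the Borel--Cantelli lemma, use monotonicity of the integral for $h\in(h_{n+1},h_n]$, and note that $\log\log(1/h_n)\sim\log n$.
This gives $\limsup_{h\downarrow0}\varphi(h)^{-1}\int_{T-h}^T\zeta^2ds\le2\ell'^2/(\pi^2\theta^3)$ a.s.
Letting $\theta\uparrow1$ and $\ell'\downarrow\ell$, we obtain the bound $2\ell^2/\pi^2$.

By \eqref{eq:q},
\[
Nq-\rho=\sigma\zeta+\sigma(Z-\zeta)+(k-\rho)U .
\]
The last two terms have norm $o(h)$ in $L^2([T-h,T])$, by \eqref{eq:rem} and $U_t\le C(T-t)$.
Thus $\limsup_{h\downarrow0}\varphi(h)^{-1}\int_{T-h}^T(Nq-\rho)^2ds\le c_*$ a.s.
On $\{\rho q\le0\}$ we have $|Nq-\rho|\ge|\rho|$, which proves \eqref{eq:lil}.
Finally, if a path has $q\ge0$ at almost all times near $T$, then $(\rho^-)^2\le\rho^2\mathbf 1_{\{\rho q\le0\}}$ at these times. This gives the second claim.
\end{proof}

\section{Case studies}\label{sec:cs}

\subsection{A case study with a prescribed strategy}

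One can prescribe the position itself instead of the feedback.

\begin{propo}\label{pr:any}
Let $\gamma_0$ be deterministic and $x\ne d/\gamma_0$.
Every bounded strategy $X$ is the unique optimal strategy in some bounded model with $\sigma\equiv0$.
If $X$ is $(\cF_t^\perp)$-progressively measurable, the model can be chosen independent.
\end{propo}

\begin{proof}
After dividing $x$, $d$ and $X$ by $x-d/\gamma_0$, we may assume that $x-d/\gamma_0=1$.
Let $|X|\le K$ and choose $\eps>0$ with $\eps(K+1)^2T\le1/4$.
The pathwise equation $\xi'=-\eps(\xi-X)^2$, $\xi_0=1$, has a unique solution, which is adapted and takes values in $[3/4,1]$.
Let $A$ be the first component of the solution of the BSDE with driver $\eps(X_t-0\vee u\wedge1)^2$.
Then $0\le A\le1/4$, so the truncation is inactive. Put
\[
k=\eps(\xi-A),\qquad\sigma=0,\qquad q=X/\xi,\qquad U=A/\xi .
\]
The drift of $U$ is
\[
-\frac{\eps}{\xi^2}\big(\xi(X-A)^2-A(\xi-X)^2\big)=-\frac\eps{\xi^2}(\xi-A)(X^2-A\xi)=-k(q^2-U).
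\]
So $U$ solves \eqref{eq:lin}, and $U\le1/3$.
By Lemma~\ref{lem:lin} and Theorem~\ref{th:main}, $q$ is the feedback of the model with $\rho=k(q-U)/(1-U)=\eps(X-A)$.
In this model $(X-\xi)(k-\rho)=-\eps(\xi-X)^2$, so $\xi$ is the state of $X$.
Since $X=q\xi$, it is the optimal strategy. The last assertion follows from (F2).
\end{proof}

\subsection{A case study with a fixed price impact process}

In Theorem~\ref{th:main} the drift $\mu$ changes with $\rho$.
For a range of feedbacks it is enough to change the resilience alone.

\begin{propo}\label{pr:fixed}
Let $\mu,\sigma,q$ be bounded and $(\cF_t^\perp)$-progressively measurable.
Suppose that $q\le\frac12-\eps$ and $\nu:=\mu-\sigma^2+2\sigma^2q\ge\eps$ for some $\eps>0$.
Then there is exactly one $\rho$ for which $(\rho,\mu,\sigma)$ is an independent model with feedback $q$.
\end{propo}

\begin{proof}
With $Z=0$ and $\rho=(k-\mu+\sigma^2)/2$, the formula for $q$ in \eqref{eq:q} is equivalent to
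\[
k=\kappa(U),\qquad\text{where}\quad\kappa(u)=\frac{(1-u)\,\nu}{1+u-2q}.
\]
In any independent model of the required kind, $U$ therefore solves the BSDE with driver
$\phi(u)=q^2(\kappa(u)+\sigma^2(1-u))-u\,\kappa(u)$.
This driver satisfies the assumptions of Lemma~\ref{lem:scalar}. Hence $U$, $k$ and $\rho$ are unique.

Conversely, let $U$ be the solution given by that lemma.
Then $1-U$ is bounded away from zero, so $k=\kappa(U)$ satisfies \eqref{eq:ass}.
With $\rho=(k-\mu+\sigma^2)/2$ we obtain an independent model in which \eqref{eq:q} holds with $Z=0$ and $\phi(U)=g(U,0)$. Its feedback is $q$.
\end{proof}

If $\mu-\sigma^2$ has a positive lower bound, the proposition applies to every $(\cF_t^\perp)$-progressively measurable $q$ of sufficiently small supremum norm.
For a nonempty closed set $F\subseteq[0,T]$, take a small multiple of $\operatorname{dist}(t,F)$.
For $x\ne d/\gamma_0$, the optimal position then vanishes before $T$ exactly at the times in $F$.
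An example in which the position is closed on an interval was constructed in \cite[Section~4.3]{AKUneg}.

\subsection{A case study with constant positive resilience}\label{sec:pos}

Once the coefficients may depend on $W$, positive resilience hardly restricts the feedback away from the horizon.

\begin{propo}\label{pr:pos}
Let $\rho>0$ be a constant, let $\ol q$ be bounded and progressively measurable, and let $\eps\in(0,T)$.
There are a bounded model with resilience $\rho$ and a stopping time $\tau$ with $0<\tau\le T-\eps$ and $P(\tau=T-\eps)\ge1-\eps$ such that the feedback equals $\ol q$ on $[0,\tau)$.
On $[\tau,T]$ the feedback is positive, bounded, continuous and of finite variation.
\end{propo}

For $\ol q\equiv-1$ and $d=0$, the first block trade turns the position $x$ into $-x$, and $X^*\in\cA_0(x,d)$ by Remark~\ref{rem:old}.
So \cite[Proposition~3.3]{AKUneg} does not extend to dependent coefficients.

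\begin{proof}
We construct the solution of the BSDE forward in time. For $K>0$ solve
\[
dV=V\big((2\ol q^2-2\ol q+\rho)\,dt-\eta\,dW\big),\qquad\eta=2\ol q-1-\rho+V,\qquad V_0=e^{-2K},
\]
up to $\tau=(T-\eps)\wedge\inf\{t:|\log V_t+2K|\ge K\}$.
On $[0,\tau]$ we have $e^{-3K}\le V\le e^{-K}$, and the coefficients of $\log V$ are bounded uniformly in $K$.
We can thus fix $K$ with $P(\tau=T-\eps)\ge1-\eps$.

On $[0,\tau)$ put $\sigma=1$, $k=V$, $U=1-V$ and $Z=V\eta$.
Then $N=2V$ and $\rho V+kU+\sigma Z=\ol qN$, whence $g(U,Z)=V(2\ol q^2-2\ol q+\rho)$.
So $U$ follows the dynamics of the characteristic BSDE up to $\tau$, with $M=0$ and $q=\ol q$.

For the remaining period let
\[
\Sigma(\kappa,h)=\frac{\rho^2}\kappa\int_0^he^{(2\rho-\kappa)s}ds,\qquad\kappa>0,\ h\ge0 .
\]
This function increases in $h$, and for $h>0$ it decreases strictly and continuously in $\kappa$ from $\infty$ to $0$.
Hence there is a unique $\cF_\tau$-measurable $\kappa$ with $\Sigma(\kappa,T-\tau)=1/V_\tau-1$.
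Since $\Sigma(\kappa,\eps)\le e^{3K}-1$ and $\Sigma(\kappa,T)\ge e^K-1$, it takes values in a compact subset of $(0,\infty)$.
On $[\tau,T]$ put $\sigma=Z=0$, $k=\kappa$, $V_t=1/(1+\Sigma(\kappa,T-t))$ and $U=1-V$.
Then $U$ is continuous and $U_T=0$.
From $\partial_h\Sigma=\rho^2/\kappa+(2\rho-\kappa)\Sigma$ we get
\[
-U'=\rho^2V^2/\kappa+(2\rho-\kappa)UV=g(U,0).
\]
Thus $(U,Z,0)$ solves the characteristic BSDE of the bounded model $(\rho,k+\sigma^2-2\rho,\sigma)$, and $q=U+\rho V/\kappa$ on $[\tau,T]$.
\end{proof}

\subsection{A case study with negative resilience near the horizon and no overshooting}\label{sec:sharp}

In this example the resilience is negative during short bursts that accumulate at $T$, and the term $\sigma Z$ compensates for it.

\begin{proof}[Proof of Theorem~\ref{th:lil}(ii)]
\textbf{1.}
Put $a_*=a_0+\ell/2$, $v=1+\ol\sigma^2$ and $r=\sqrt{a_*v}$.
For a constant $q\in(0,1)$ let $z=(r+qv)/\ol\sigma$.
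Since $r/z\to\ol\sigma$ as $q\downarrow0$, we can fix $q$ and $b\in(0,\ell/2)$ with
\begin{equation}\label{eq:choice}
\frac{8b^2r^2}{\pi^2z^2}>c .
\end{equation}
Next fix $\theta\in(0,1)$ with $b/(1-\theta)<\ell/2$.
For $n\ge n_0$, where $n_0$ will be large, let
\[
h_n=\theta^n,\qquad t_n=T-h_n,\qquad\tau_n=(t_n+h_n^{3/2})\wedge\inf\{t\ge t_n:z|W_t-W_{t_n}|=bh_n\}.
\]
For large $n_0$ we have $0<t_n<\tau_n<t_{n+1}$. We call the intervals $[t_n,\tau_n)$ \emph{bursts}.

\smallskip
\textbf{2.}
On the bursts put $\sigma=\ol\sigma$ and $Z=z$. Elsewhere put $\sigma=Z=0$.
Define a continuous adapted process $U$ as follows. On $[t_n,\tau_n]$ let
\[
U_t=a_*h_n+z(W_t-W_{t_n})-(q^2v-\ol\sigma z)(t-t_n).
\]
On $[\tau_n,t_{n+1}]$ let $U$ be affine.
On $[0,t_{n_0}]$ let it be affine with $U_0=2a_*h_{n_0}$. Finally let $U_T=0$.

Write $dU=-\chi\,dt+Z\,dW$. In what follows the constants in $O(\cdot)$ are deterministic.
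On the bursts, $\chi+\sigma Z=q^2v$. On $[\tau_n,t_{n+1})$,
\[
\chi=\frac{U_{\tau_n}-a_*\theta h_n}{t_{n+1}-\tau_n},\qquad\text{so that}\qquad|\chi-a_*|\le\frac b{1-\theta}+O(h_n^{1/2}).
\]
Recall that $b/(1-\theta)<\ell/2\le a_*$.
For large $n_0$, the process $\chi$ is therefore bounded, and outside the bursts it has a positive lower bound.
Moreover, $0\le U\le q^2/2$, and $U=O(h_n)$ on $[t_n,t_{n+1}]$. Define
\[
k=\frac{\chi+\sigma Z-q^2\sigma^2(1-U)}{q^2-U}.
\]
This equals $q^2(1+\ol\sigma^2U)/(q^2-U)$ on the bursts and $\chi/(q^2-U)$ elsewhere, so \eqref{eq:ass} holds.
By the choice of $k$, the triple $(U,Z,0)$ solves \eqref{eq:lin}.
Lemma~\ref{lem:lin} and Theorem~\ref{th:main} show that the constant $q$ is the feedback of the model with resilience \eqref{eq:inv}, and this model is bounded.

\smallskip
\textbf{3.}
On $[t_n,\tau_n)$ we have
\[
k=1+O(h_n),\qquad\rho=qv-\ol\sigma z+O(h_n)=-r+O(h_n),\qquad a=\frac{\rho^2}{k+\sigma^2}=a_*+O(h_n).
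\]
On $[\tau_n,t_{n+1})$ we have $k=\chi/q^2+O(h_n)$, $\rho=\chi/q+O(h_n)$ and $a=\chi+O(h_n)$.
Hence $|a-a_*|\le\ell/2$ on $[t_n,T]$ for large $n$, which is \eqref{eq:near}.

\smallskip
\textbf{4.}
It remains to show that infinitely many bursts are long.
Stopping the martingale $e^{\pi^2t/8}\cos(\pi W_t/2)$ when $W$ leaves $(-1,1)$ gives $P(\sup_{s\le t}|W_s|<1)\ge e^{-\pi^2t/8}$. Put
\[
\delta_n=\frac{8b^2h_n^2\log n}{\pi^2z^2},\qquad B_n=\Big\{z\sup_{s\le\delta_n}|W_{t_n+s}-W_{t_n}|<bh_n\Big\}.
\]
For large $n$ we have $\delta_n\le h_n^{3/2}$, so these events are independent, and $P(B_n)\ge1/n$ by scaling.
By the Borel--Cantelli lemma, infinitely many $B_n$ occur a.s.
On $B_n$ we have $\tau_n-t_n\ge\delta_n$, and hence
\[
\int_{T-h_n}^T(\rho_t^-)^2dt\ge\big(r^2+O(h_n)\big)\delta_n\sim\frac{8b^2r^2}{\pi^2z^2}\,\varphi(h_n).
\]
The claim follows from \eqref{eq:choice}.
\end{proof}

In this model, almost every path has $\rho\le-r/2$ on a set of positive measure in every neighbourhood of $T$.
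The optimal strategy lies in $\cA_0(x,d)$, and neither overjumping zero nor premature closure is optimal.
So \cite[Proposition~3.4]{AKUneg} does not extend to dependent coefficients either.

\end{document}
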